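# Uploads Pay Only for the First Moment: The Exact Minimax Constant of Client Sampling in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), several models compete for a limited number of client uploads. Zhang et al. proved an $O(1/T)$ convergence bound for MMFL in which the variance of the gradient noise is divided by the sampling probabilities. We show that this cost is avoidable when the server sees the norms of the current updates, and we determine the smallest possible cost. The variance is paid at the full-participation price, and the upload limits act only on the first absolute moment of the noise. Gradient-norm sampling with averaged stale updates attains this error without knowing either moment. A matching lower bound shows that its leading constant is exactly minimax, for all data weights, noise levels and client capacities, among protocols that discard unsent updates. When the noise has infinite variance, one upload per round on average attains the optimal full-participation rate.

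## 1 Introduction

Federated learning (FL) trains a model on data that stay with the clients. When the same devices serve several models, the server must decide in each round which clients upload an update for which model.

Zhang et al. [1] analyze this decision for smooth, strongly convex objectives. Their main theorem (Theorem 4 of the talk, Theorem 1 of the preprint) bounds the error by three terms: an update variance $Z_g$, a loss variance $Z_l$ and a participation variance $Z_p$. The first two correspond to gradient-based variance-reduced sampling (GVR) and its cheaper loss-based counterpart (LVR). The theorem does not say how small an error any sampling method can reach.

We answer that question. Take one model, $N$ equally weighted clients and $m\le N$ uploads per round. Suppose the noise in a local update has second moment at most $\tilde\sigma^2$ and mean norm at most $\rho\le\tilde\sigma$. After $T$ rounds, the minimax mean squared error is asymptotic to

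$$
\frac1{\mu^2T}\left[\frac{\tilde\sigma^2}{N}+\Big(\frac1m-\frac1N\Big)\rho^2\right].
$$

For methods that choose clients before the mini-batches are drawn, it is the familiar $\tilde\sigma^2/(\mu^2mT)$. The ratio approaches $N/m$ when rare mini-batches carry most of the variance.

### 1.1 Research Challenges

**Probabilities that depend on the noise.** GVR computes its probabilities from the updates it is about to sample. These probabilities need not have a positive lower bound, and their inverses can have infinite mean.

**Coupling across models.** A large update takes capacity from the client's other models and from other clients. The resulting variance is the value of a random constrained program.

**Optimality beyond one update rule.** Minimizing the variance of each round does not exclude better methods that use biased selection, server memory or other reports from the clients.

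### 1.2 Our Contributions

1. We prove a **convergence bound for arbitrary sampling** that allows probabilities to depend on the current updates. It needs neither bounded gradients nor a probability floor, and it has no $Z_l$ or $Z_p$ term (Theorem 1).
2. We show that the optimal sampling variance is **concave in each update norm**. Its expectation is therefore controlled by first moments, with constant one (Theorem 2).
3. We obtain a finite-time bound for GVR with averaged stale updates (Theorem 3). Our main result is that its **leading constant is exactly minimax** (Theorem 4).
4. For **noise with infinite variance**, we show that the upload limits disappear from the optimal rate (Theorem 5).

Section 6 states the limitations. Proofs are in the Supplementary Material.

## 2 Related Work

**Multi-Model Federated Learning.** Bhuyan et al. [2] give guarantees for clients that train one model per round. We take the capacity model and the GVR program from [1]. The variant GVR* in that work adds stale updates as in FedVARP [7].

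**Single-Model Client Sampling.** The closest work is by Chen, Horváth and Richtárik [3], who sample clients by update norm. Their bounds lie between uniform sampling and full participation, through improvement factors that depend on the trajectory. We obtain an explicit constant and prove that it cannot be lowered.

Other work studies importance sampling [4, 5], control variates [6–8], weaker variance conditions [9] and client reshuffling [10]. These methods select clients before the current mini-batches are drawn. Theorem 4 quantifies what this restriction costs with a stochastic gradient oracle. Error feedback [12] lets clients accumulate unsent updates, a resource that neither [1] nor this paper uses.

**Importance Sampling and Heavy Tails.** That importance sampling can replace a second moment by a squared first moment is classical [13–15]. Our contribution is the exact form of this effect under coupled capacities, together with the converse. Clipping gives optimal heavy-tailed rates on one machine [18] and has been analyzed in FL [19], where the speedup comes from the clients that communicate. Our speedup comes from all clients.

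We borrow the shift update of DIANA [11], the norm construction of [16], the rounding of [17], the clipping analysis of [18] and the two-point instance of [20]. The union bound over short transcripts in our main lower bound is also a standard device.

## 3 System Model

### 3.1 Problem Formulation

There are $N$ clients and $S$ models. Let $J$ be the set of pairs $j=(i,s)$ such that client $i$ has data for model $s$, and let $J_i$ be the pairs of client $i$. Model $s$ minimizes

$$
F_s=\sum_i d_{i,s}f_{i,s},\qquad d_{i,s}>0,\quad \sum_i d_{i,s}=1,
$$

and its minimizer is $w_s^*$. In each round, client $i$ can upload at most $B_i$ updates, and the server receives at most $m$ in expectation. Both limits are positive integers. The feasible upload probabilities form the polytope

$$
\mathcal P=\Big\{p\in[0,1]^J:\ \sum_{j\in J_i}p_j\le B_i\ \ \forall i,\quad \sum_{j\in J}p_j\le m\Big\}.
$$

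Put $M=\max\{1,|J|/m,\max_i|J_i|/B_i\}$, so that $M^{-1}\mathbf 1\in\mathcal P$.

### 3.2 MMFL Training Procedure

We start at $w_s^0=0$ and write $\mathcal F_\tau$ for the history before round $\tau$.

**Synchronization:** Pair $j=(i,s)$ receives $w_s^\tau$ and an $\mathcal F_\tau$-measurable shift $h_j^\tau$.

**Local Training:** The pair runs $K$ steps $y^{t+1}=y^t-\eta_\tau(\nabla f_j(y^t)+\xi_j^t)$ from $y^0=w_s^\tau$, where $\xi_j^t$ is the mini-batch noise. Its update is $U_j^\tau=(y^0-y^K)/(K\eta_\tau)$.

**Upload Allocation:** The server chooses $p^\tau\in\mathcal P$, possibly as a function of the current updates, with $p_j^\tau>0$ whenever $U_j^\tau\ne h_j^\tau$. Independently of other clients, client $i$ draws at most $B_i$ of its models with these marginals (Lemma 7). Let $I_j^\tau$ indicate an upload.

**Aggregation:** With the convention $0/0=0$,

$$
\hat U_j^\tau=h_j^\tau+\frac{I_j^\tau}{p_j^\tau}(U_j^\tau-h_j^\tau),\qquad
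w_s^{\tau+1}=w_s^\tau-K\eta_\tau\sum_i d_{i,s}\hat U_{i,s}^\tau. \tag{1}
$$

For $B_i=1$, taking $h=0$ gives the rule analyzed in [1], and taking the last uploaded update gives the aggregation rule of GVR*. For $B_i>1$, we sample a client's models without replacement.

### 3.3 Convergence Analysis

**Assumption 1 (Smoothness and strong convexity).** Every $f_j$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2 (Bounded variance).** Given the past, $\xi_j^t$ has mean zero and second moment at most $\sigma_j^2$, where $\sigma_j>0$. Different pairs draw their mini-batches independently.

**Definition 1 (Noise moments).** Let $\bar\xi_j=K^{-1}\sum_t\xi_j^t$ and $\tilde\sigma_j=\sigma_j/\sqrt K$. Let $\rho_j\in(0,\tilde\sigma_j]$ bound $\mathbb E[\|\bar\xi_j\|\mid\mathcal F_\tau]$, however the query points are chosen.

The value $\rho_j=\tilde\sigma_j$ is always valid, so this definition adds no assumption.

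**Definition 2 (Non-iid data and initial distance).** Let $g_j=\nabla f_j(w_s^*)$. Fix positive bounds $\zeta_j\ge\|g_j\|$ and $R^2\ge\sum_s\|w_s^*\|^2$. Put $G_s=\max_i(\zeta_{i,s}+\tilde\sigma_{i,s})$ and $G^2=\sum_sG_s^2$.

**Theorem 1 (Convergence).** *Under Assumptions 1 and 2, let $\gamma\ge\kappa$ and $\eta_\tau=1/(\mu K(\tau+\gamma))$. Define $H_T=\sum_{\tau<T}(\tau+\gamma)^{-1}$ and*

$$
v_{\tau,s}=\sum_i\Big(\frac1{p_{i,s}^\tau}-1\Big)d_{i,s}^2\|U_{i,s}^\tau-h_{i,s}^\tau\|^2,\qquad
z_{\tau,s}=\sum_i d_{i,s}^2\tilde\sigma_{i,s}^2+\mathbb E v_{\tau,s}.
$$

*Then, for every $s$ and $T$,*

$$
\mu(T+\gamma)\sqrt{\mathbb E\|w_s^T-w_s^*\|^2}\le
\sqrt{\mu^2\gamma^2\|w_s^*\|^2+\sum_{\tau<T}\Big(1+\frac1{\tau+\gamma}\Big)^2z_{\tau,s}}+2\kappa G_sH_T. \tag{2}
$$

**Interpretation:** The leading term of the squared error is $\sum_\tau z_{\tau,s}/(\mu T)^2$. In [1] it is $256\sum_\tau\mathbb E[Z_g^\tau+Z_l^\tau+Z_p^\tau]/(\mu KT)^2$.

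To compare them, take $B_i=1$ and $h=0$. Under the extra hypotheses of [1], a probability floor $p_{\min}$ and a bound $G_0^2$ on gradient second moments,

$$
z_{\tau,s}\le\sum_i d_{i,s}^2\tilde\sigma_{i,s}^2+G_0^2/p_{\min}\le\mathbb E[Z_g^\tau+Z_p^\tau]/K^2.
$$

More importantly, $Z_g$ contains $K\sum_i d_{i,s}^2\sigma_{i,s}^2/p_{i,s}^\tau$ for every sampler. In (2), the probabilities divide the *realized* updates, and a sampler can exploit this.

## 4 Variance-Reduced Client Sampling with Noisy Updates

### 4.1 Expected Variance of Gradient-Based Sampling

For $x\in\mathbb R^J$, define

$$
\|x\|_*^2=\min_{p\in\mathcal P}\sum_j\frac{x_j^2}{p_j},\qquad
W(x)=\|x\|_*^2-\|x\|^2=\min_{p\in\mathcal P}\sum_j\Big(\frac1{p_j}-1\Big)x_j^2.
$$

Since $x_j^2/p_j$ is jointly convex, $\|x\|_*^2$ is convex. It is also even and homogeneous of degree two, and

$$
\|x\|\le\|x\|_*\le\sqrt M\|x\|.
$$

Hence $\|\cdot\|_*$ is a norm. The function $W$ is continuous, nonnegative and nondecreasing in each $|x_j|$.

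GVR uses a minimizing $p$ for $x_j=d_j\|U_j^\tau-h_j^\tau\|$, so that $\sum_sv_{\tau,s}=W(x)$.

**Theorem 2 (First moments control the sampling variance).** *On $[0,\infty)^J$, the function $W$ is concave in each coordinate separately. If $X$ has independent, nonnegative, integrable coordinates, then*

$$
\mathbb E\,W(X)\le W(\mathbb EX). \tag{3}
$$

For $m=1$ we have $W(x)=\sum_{j\ne k}x_jx_k$, so (3) is an equality. No second moment is required, because a very large update is uploaded with probability close to one.

### 4.2 Averaging Stale Updates

A single stale update contains a full round of noise. We therefore average the stale updates:

$$
h_j^0=0,\qquad h_j^{\tau+1}=h_j^\tau+\frac{\hat U_j^\tau-h_j^\tau}{\tau+\gamma+1}. \tag{4}
$$

We call GVR with these shifts **averaged GVR**. It has the same upload budget and memory as GVR*. Writing $d\rho=(d_j\rho_j)_j$, and similarly for other vectors, define

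$$
V=\|d\tilde\sigma\|^2+W(d\rho)
=\sum_jd_j^2(\tilde\sigma_j^2-\rho_j^2)+\min_{p\in\mathcal P}\sum_j\frac{d_j^2\rho_j^2}{p_j}. \tag{5}
$$

**Theorem 3 (Convergence of GVR).** *Let $\bar d^{\,2}=\max_s\sum_id_{i,s}^2$ and $\gamma\ge\max\{\kappa,16M(1+11\bar d\kappa)^2\}$. In the setting of Theorem 1, averaged GVR satisfies, for every $T\ge1$,*

$$
\sqrt{\mathbb E\sum_s\|w_s^T-w_s^*\|^2}\le\frac{\sqrt V}{\mu\sqrt T}+\frac{3\gamma\max\{R,G/\mu\}(2+\ln T)}{T}. \tag{6}
$$

*GVR without memory ($h=0$) satisfies (6) with $\sqrt V+\|d\zeta\|_*$ in place of $\sqrt V$.*

Neither method needs to know $\sigma$, $\rho$, $\zeta$, $R$ or $T$.

**Remark (Participation variance).** Take one model, two clients, $m=K=1$ and scalar Gaussian noise. GVR sets $p_1=x_1/(x_1+x_2)$, so $\mathbb E[1/p_1]=\infty$. The participation variance in $Z_p$ is infinite, yet (6) holds.

## 5 Optimality of Gradient-Based Sampling

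### 5.1 The Exact Minimax Constant

Fix all the parameters of Section 3. An *instance* is a collection of objectives and gradient oracles, of any dimension, that obeys these bounds. A *protocol* repeats three steps.

1. The server sends arbitrary messages. Each pair draws $K$ stochastic gradients, at points determined by its message and its earlier gradients of that round.
2. Each pair sends a *report*. This is a finite binary string that may depend on anything, including its objective and its gradients.
3. The server selects pairs, which upload their $K$ gradients of that round.

The server's decisions and final estimates are arbitrary functions of the reports, the uploads and an independent random seed. On every instance, each round's upload probabilities must lie in $\mathcal P$. The expected total length of the reports must have a finite bound that is independent of the instance and its dimension. This bound may depend on $T$.

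A protocol is *blind* if each selection is made before that round's mini-batches are drawn, using only reports sent by then. Uniform sampling, SCAFFOLD, FedVARP and LVR with finite-precision losses are blind.

Let $\mathcal E_T$ be the infimum over protocols of the worst-case value of $\mathbb E\sum_s\|\hat w_s-w_s^*\|^2$ after $T$ rounds. Define $\mathcal E_T^{\rm blind}$ in the same way for blind protocols.

**Theorem 4 (Exact minimax constant).** *For every choice of the parameters,*

$$
\lim_{T\to\infty}\mu^2T\,\mathcal E_T=\|d\tilde\sigma\|^2+W(d\rho),\qquad
\lim_{T\to\infty}\mu^2T\,\mathcal E_T^{\rm blind}=\|d\tilde\sigma\|^2+W(d\tilde\sigma).
$$

*Averaged GVR, with its reported norms rounded to a sufficiently fine grid, comes arbitrarily close to the first limit.*

### 5.2 Comparing GVR and LVR

Seeing the current updates is worth exactly $W(d\tilde\sigma)-W(d\rho)$ in the leading constant, and their norms capture this entire gain.

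Suppose every client holds every model and all parameters are equal across clients and models. The two limits are then

$$
\frac SN\big(\tilde\sigma^2+(M-1)\rho^2\big)\qquad\text{and}\qquad\frac SN M\tilde\sigma^2.
$$

They agree when $\rho=\tilde\sigma$. When $\rho^2\le\tilde\sigma^2/M$, averaged GVR is within a factor two of full participation, while every blind method loses a factor $M$ in the worst case.

### 5.3 Noise with Infinite Variance

Let $K=1$ and $1<\nu<2$. Replace the variance bound by the conditional bound $\mathbb E\|\xi_j\|^\nu\le\sigma_j^\nu$, and drop Definition 1. Put

$$
\beta=\frac{2(\nu-1)}\nu,\qquad \Lambda_s=\Big(\sum_i(d_{i,s}\sigma_{i,s})^\nu\Big)^{1/\nu}.
$$

**Clipped GVR** uses $h=0$ and step size $2/(\mu(\tau+2))$. The server clips $\sum_id_{i,s}\hat U_{i,s}^\tau$ to norm at most $\Lambda_s(\tau+2)^{1/\nu}$, takes the step, and projects onto $\{\|w\|\le R\}$.

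**Theorem 5 (Full-participation rate from any budget).** *Let $\mathrm{err}_T$ denote the worst-case total mean squared error. For all positive integers $m$ and $B_i$, clipped GVR satisfies*

$$
\limsup_{T\to\infty}\mu^2T^\beta\,\mathrm{err}_T\le48\sum_s\Lambda_s^2.
$$

*Every algorithm that learns about the objectives only through stochastic gradients has*

$$
\liminf_{T\to\infty}\mu^2T^\beta\,\mathrm{err}_T\ge\frac1{64}\sum_s\Lambda_s^2,
$$

*even under full participation. If such an algorithm is blind, and there is one model with equal weights and noise levels, this lower bound holds with the additional factor $(N/m)^\beta$.*

## 6 Conclusion

We determined the leading constant of the minimax error of client sampling in strongly convex MMFL, and showed that averaged GVR attains it.

The result has limitations. Like GVR, the method needs every client to compute in every round, so the gain is per upload. The lower bound in Theorem 4 assumes that unsent updates cannot be uploaded later, and its dimension grows with $T$. We do not claim that the second term of (6) is optimal. We report no experiments, and the ratio $\rho/\tilde\sigma$ in practice remains to be measured.

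## Supplementary Material

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For nonnegative numbers, $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$. By induction, nonnegative sequences therefore satisfy

$$
X_{\tau+1}\le\sqrt{X_\tau^2+a_\tau}+b_\tau\ \ \forall\tau
\quad\Longrightarrow\quad
X_T\le\sqrt{X_0^2+\sum_{\tau<T}a_\tau}+\sum_{\tau<T}b_\tau. \tag{7}
$$

### A. Proof of Theorem 1

Fix a round and omit its index. Put $n=\tau+\gamma$, $\alpha=K\eta=1/(\mu n)$ and $u=w_s-w_s^*$. Let $\Phi_j$ be the map given by $K$ exact gradient steps on $f_j$. Since $\eta\le1/L$, each exact step is $(1-\eta\mu)$-Lipschitz.

**Lemma 6 (Local training).** *Conditionally on $\mathcal F_\tau$,*

$$
\|U_j-\bar\xi_j-g_j\|_{L^2}\le L(\|u\|+\alpha G_s), \tag{8}
$$

*and, for a remainder with $\|E_j\|_{L^2}\le\alpha^2LG_s$,*

$$
u-\alpha U_j=\Phi_j(w_s)-\Phi_j(w_s^*)-\alpha g_j-\alpha\bar\xi_j+E_j. \tag{9}
$$

*Proof.* Let $\bar y^t$ and $y_*^t$ be the exact gradient iterates from $w_s$ and $w_s^*$. The noise has conditional mean zero, so each step increases $\mathbb E\|y^t-\bar y^t\|^2$ by at most $\eta^2\sigma_j^2$. Each step increases $\|y_*^t-w_s^*\|$ by at most $\eta\zeta_j$. Thus, for $t\le K$,

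$$
\|y^t-\bar y^t\|_{L^2}\le\alpha\tilde\sigma_j,\qquad
\|\bar y^t-y_*^t\|\le\|u\|,\qquad
\|y_*^t-w_s^*\|\le\alpha\zeta_j.
$$

Since $U_j-\bar\xi_j-g_j=K^{-1}\sum_{t<K}(\nabla f_j(y^t)-g_j)$, smoothness gives (8). Identity (9) holds with

$$
E_j=-\eta\sum_{t<K}\big[\nabla f_j(y^t)-\nabla f_j(\bar y^t)+\nabla f_j(y_*^t)-g_j\big].
$$

The first and third estimates above bound this remainder. ∎

Average (9) over the clients of model $s$, with weights $d_{i,s}$. The terms $g_j$ cancel. The average of $\Phi_j(w_s)-\Phi_j(w_s^*)$ is $\mathcal F_\tau$-measurable and has norm at most

$$
(1-\eta\mu)^K\|u\|\le e^{-1/n}\|u\|\le\frac n{n+1}\|u\|.
$$

The average of the $\bar\xi_j$ has conditional mean zero and second moment at most $\sum_id_{i,s}^2\tilde\sigma_{i,s}^2$.

Given the history and all local runs, the errors $\hat U_j-U_j$ have mean zero and are independent across clients. Hence

$$
\mathbb E\|w_s^{\tau+1}-w_s^*\|^2=\mathbb E\Big\|u-\alpha\sum_id_{i,s}U_{i,s}\Big\|^2+\alpha^2\mathbb Ev_{\tau,s}.
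$$

Minkowski's inequality now gives

$$
\|w_s^{\tau+1}-w_s^*\|_{L^2}\le\sqrt{\Big(\frac n{n+1}\Big)^2\|u\|_{L^2}^2+\alpha^2z_{\tau,s}}+\alpha^2LG_s.
$$

Multiply by $\mu(n+1)$ and put $X_\tau=\mu n\|u\|_{L^2}$. Then

$$
X_{\tau+1}\le\sqrt{X_\tau^2+(1+1/n)^2z_{\tau,s}}+2\kappa G_s/n,
$$

and (7) yields (2). ∎

### B. Proof of Theorem 2

**Lemma 7 (Dependent rounding, after [17]).** *For every $p\in\mathcal P$ there is a random $Y\in\mathcal P\cap\{0,1\}^J$ with $\mathbb EY=p$ and $\mathbb E[Y_jY_k]\le p_jp_k$ for $j\ne k$.*

*Proof.* While two fractional coordinates remain, choose two, taking them from the same client whenever possible. Add $Z$ to one and subtract it from the other. Here $Z$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. At least one coordinate becomes integral. If a single fractional coordinate remains at the end, round it to $0$ or $1$, preserving its mean.

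Every step preserves means. It also preserves the expected product of two distinct coordinates unless both move, in which case the product drops by $\mathbb EZ^2$ in expectation.

Steps within a client preserve its sum. After these steps, each client has at most one fractional coordinate, and raising it to $1$ respects the integer limit $B_i$. The total is preserved until the last rounding, which respects the integer limit $m$. ∎

We prove concavity in $x_1$. By continuity, we may assume that all coordinates are positive. Fix $x_j$ for $j\ne1$, and fix a value $x_1^\circ>0$. We construct a concave function of $x_1>0$ that lies above $W$ and equals it at $x_1^\circ$. This suffices, because $W$ is then an infimum of concave functions of $x_1$.

Let $p$ be optimal at $x_1^\circ$. All its coordinates are positive. If $p_1=1$, the cost of $p$ does not depend on $x_1$, and this constant is the required function.

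Otherwise, take $Y$ from Lemma 7 and set

$$
a=\mathbb E[Y\mid Y_1=1],\qquad b=\mathbb E[Y\mid Y_1=0].
$$

Both vectors lie in $\mathcal P$, and $p=p_1a+(1-p_1)b$. Negative correlation gives $a_j\le p_j\le b_j$ for $j\ne1$.

For $t>0$, the vector $p(t)=(ta+b)/(1+t)$ is feasible. It satisfies $1/p_1(t)-1=1/t$, and it equals $p$ at $t^\circ=p_1/(1-p_1)$. Choosing $t=t^\circ x_1/x_1^\circ$ gives

$$
W(x)\le\frac{x_1^\circ}{t^\circ}\,x_1+\sum_{j\ne1}x_j^2\Big(\frac{1+t}{ta_j+b_j}-1\Big),
$$

with equality at $x_1=x_1^\circ$. The first term is linear in $x_1$. The fraction in the $j$th summand has derivative $(b_j-a_j)/(ta_j+b_j)^2$ in $t$, which is nonincreasing because $b_j\ge a_j\ge0$. The right side is therefore concave in $x_1$.

Finally, apply Jensen's inequality to one coordinate of $X$ at a time. Independence and $W\ge0$ justify the iterated expectations, and (3) follows. ∎

### C. Proof of Theorem 3

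Put $n_\tau=\tau+\gamma$, $z_\tau=\sum_sz_{\tau,s}$ and

$$
r_\tau^2=\mathbb E\sum_s\|w_s^\tau-w_s^*\|^2,\quad
a_\tau^2=\mathbb E\sum_jd_j^2\|h_j^\tau-g_j\|^2,\quad
c_\tau^2=\mathbb E\sum_jd_j^2\|U_j^\tau-\bar\xi_j-g_j\|^2.
$$

By (8),

$$
c_\tau\le\bar d\kappa(\mu r_\tau+G/n_\tau). \tag{10}
$$

**Step 1: the variance of one round.** Given $\mathcal F_\tau$, the variables $x_j=d_j\|U_j-h_j\|$ are independent. Their means are at most $d_j\rho_j+e_j$, where

$$
e_j=d_j\|h_j-g_j\|+d_j\,\mathbb E\big[\|U_j-\bar\xi_j-g_j\|^2\mid\mathcal F_\tau\big]^{1/2}.
$$

Theorem 2, the monotonicity of $W$ and the inequality $\|d\rho\|_*^2\le V$ give

$$
\begin{aligned}
\|d\tilde\sigma\|^2+\mathbb E[W(x)\mid\mathcal F_\tau]
&\le\|d\tilde\sigma\|^2+\|d\rho+e\|_*^2-\|d\rho+e\|^2\\
&\le\|d\tilde\sigma\|^2-\|d\rho\|^2+(\|d\rho\|_*+\|e\|_*)^2\\
&\le(\sqrt V+\|e\|_*)^2.
\end{aligned}
$$

Taking expectations, we obtain

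$$
\sqrt{z_\tau}\le\omega+\sqrt M(a_\tau+c_\tau) \tag{11}
$$

with $\omega=\sqrt V$. For $h=0$, the first part of $e_j$ is at most $d_j\zeta_j$. In that case (11) holds with $\omega=\sqrt V+\|d\zeta\|_*$ and with $a_\tau$ replaced by zero.

Since $V\le M\|d\tilde\sigma\|^2\le MG^2$ and $\|d\zeta\|_*\le\sqrt MG$, we have $\omega\le2\sqrt MG$ in both cases. The remaining steps use no other property of $\omega$.

**Step 2: the shifts.** By (4),

$$
(n_\tau+1)(h_j^{\tau+1}-g_j)=n_\tau(h_j^\tau-g_j)+\bar\xi_j+(\hat U_j-U_j)+(U_j-\bar\xi_j-g_j).
$$

The first three terms on the right are orthogonal in $L^2$. Therefore

$$
n_{\tau+1}a_{\tau+1}\le\sqrt{n_\tau^2a_\tau^2+z_\tau}+c_\tau. \tag{12}
$$

**Step 3: induction.** Let $Q=\sqrt\gamma\max\{\mu R,G\}$. Since $\gamma\ge16M$, we have $\omega\le Q/2$. We claim that

$$
\sqrt{z_\tau}\le\omega+\frac Q2\sqrt{\gamma/n_\tau}\le Q. \tag{13}
$$

Assume this for all rounds before $\tau$. We use $\sum_{k<t}n_k^{-1/2}\le2\sqrt{n_t}$, which also gives $H_t\le2\sqrt{n_t/\gamma}$. Combine (2) across models by Minkowski's inequality, and note that $\kappa G\le\sqrt\gamma Q$. For $t\le\tau$,

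$$
\mu n_tr_t\le\sqrt{\gamma Q^2+4tQ^2}+2\kappa GH_t\le6Q\sqrt{n_t}.
$$

By (10), $c_t\le7\bar d\kappa Q/\sqrt{n_t}$. Since $a_0\le G$, inequalities (7) and (12) give $a_\tau\le(1+14\bar d\kappa)Q/\sqrt{n_\tau}$. The choice of $\gamma$ ensures $\sqrt M(1+21\bar d\kappa)\le\sqrt\gamma/2$. Substituting in (11) proves (13).

**Step 4: conclusion.** By (13),

$$
(1+1/n_\tau)\sqrt{z_\tau}\le\omega+\tfrac32Q\sqrt{\gamma/n_\tau}.
$$

Applying (2) and Minkowski's inequality once more,

$$
\mu(T+\gamma)r_T\le\omega\sqrt T+\sqrt\gamma Q\big(1+\tfrac32\sqrt{H_T}+2H_T\big)
\le\omega\sqrt T+3\sqrt\gamma Q(1+H_T).
$$

Since $H_T\le1+\ln T$, this is (6) with $\omega$ in place of $\sqrt V$. ∎

### D. Proof of Theorem 4

**Upper bounds.** Let each pair report $\lceil x_j/\Delta\rceil$ in unary, and run averaged GVR on $\hat x_j=\Delta\lceil x_j/\Delta\rceil$. The sampling variance is at most $W(\hat x)$, and $\hat x_j\le x_j+\Delta$. Thus (11) holds with $\omega=\sqrt V+\Delta\|\mathbf 1\|_*$, which is at most $2\sqrt MG$ for small $\Delta$.

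Steps 2–4 then apply. They also bound $\mathbb Ex_j\le d_j\rho_j+a_\tau+c_\tau$ independently of the dimension, so the reports are admissible. Letting $T\to\infty$ and then $\Delta\to0$ gives $\limsup\mu^2T\mathcal E_T\le V$.

For the blind bound, use (4) and a fixed $p$ attaining $\|d\tilde\sigma\|_*$. Then

$$
\|d\tilde\sigma\|^2+\mathbb E\Big[\sum_sv_{\tau,s}\,\Big|\,\mathcal F_\tau\Big]\le\sum_j\frac{(d_j\tilde\sigma_j+e_j)^2}{p_j}.
$$

Section C therefore applies with $M$ replaced by $1/\min_jp_j$ and with $\omega^2=\|d\tilde\sigma\|_*^2=\|d\tilde\sigma\|^2+W(d\tilde\sigma)$.

**Lower bounds, Step 1: the instances.** We hide one unknown vector in frequent noise and another in rare noise.

Fix $\lambda\in(0,1)$. Choose $\varepsilon\in(0,1)$ with $3\sqrt\varepsilon\,\sigma_j\le(1-\lambda)\rho_j$ for all $j$. Give each pair $j=(i,s)$ two private blocks of $D$ coordinates in model $s$, indexed by $c\in\{1,2\}$. Set

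$$
\varepsilon_1=1,\quad a_{j,1}^2=\lambda^2K\rho_j^2,\qquad
\varepsilon_2=\varepsilon,\quad a_{j,2}^2=\lambda^2\varepsilon K(\tilde\sigma_j^2-\rho_j^2).
$$

Omit the second block if $a_{j,2}=0$.

Let $\theta_j$ be supported on the blocks of $j$, and put $f_j(w)=\frac\mu2\|w\|^2-\langle\theta_j,w\rangle$. Block $(j,c)$ of the minimizer is $d_j\theta_{j,c}/\mu$. The oracle returns $\mu w-X_j$, where $X_j$ is supported on the same blocks and

$$
X_{j,c}=\frac A{\varepsilon_c}(\theta_{j,c}+a_{j,c}Z),\qquad
A\sim\mathrm{Bernoulli}(\varepsilon_c),\quad Z\sim\mathcal N(0,I_D/D).
$$

All draws are independent. We call a draw *active* if $A=1$. The oracle is unbiased.

Draw the $\theta_{j,c}$ independently from $\mathcal N(0,\delta a_{j,c}^2I_D/D)$, where $0<\delta\le1/2$. Let $\mathcal G$ be the event that $\|\theta_{j,c}\|^2\le2\delta a_{j,c}^2$ for all blocks. Its probability tends to one as $D\to\infty$. For each $\theta$ in $\mathcal G$,

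$$
\mathbb E\|\xi_j\|^2\le a_{j,1}^2+\frac{a_{j,2}^2+\|\theta_{j,2}\|^2}{\varepsilon}\le(1+2\delta)\lambda^2\sigma_j^2,
$$

$$
\mathbb E\|\bar\xi_j\|\le\frac{a_{j,1}}{\sqrt K}+a_{j,2}+2\|\theta_{j,2}\|\le\lambda\rho_j+3\sqrt\varepsilon\,\sigma_j\le\rho_j.
$$

Moreover, $\|g_j\|$ and $\|w_s^*\|$ are $O(\sqrt\delta)$, uniformly in $D$. We can therefore fix $\delta$, independently of $D$ and $T$, so that every $\theta$ in $\mathcal G$ gives a valid instance. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation conditional on $\mathcal G$.

**Step 2: fixing the reports and selections.** Fix $T$ and a protocol. A *script* lists all reports and selected sets of a run. Condition on the server's seed and on all the variables $A$, and feed a fixed script to the server. Its output is then a function of a fixed collection of the vectors $X_j$.

Let $k_{j,c}$ count the active draws of block $(j,c)$ in this collection. Under the unconditioned Gaussian prior, the law of $\theta_{j,c}$ given the collection is Gaussian with covariance

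$$
\frac{a_{j,c}^2}{k_{j,c}+1/\delta}\cdot\frac{I_D}D.
$$

For a standard Gaussian vector $Z'$, any fixed $y$ and any $t>0$, we have $\mathbb Ee^{-t\|Z'+y\|^2}\le(1+2t)^{-D/2}$. Taking $t=(1-\lambda)/(2\lambda)$ gives

$$
\mathbb P(\|Z'+y\|^2\le\lambda D)\le(\lambda e^{1-\lambda})^{D/2}.
$$

Consequently, except with probability $2|J|(\lambda e^{1-\lambda})^{D/2}$, the output for this script satisfies

$$
\mu^2\sum_s\|\hat w_s-w_s^*\|^2\ge\lambda\sum_{j,c}\frac{d_j^2a_{j,c}^2}{k_{j,c}+1/\delta}. \tag{14}
$$

**Step 3: the actual run.** Let $b$ bound the expected total report length. The number $n_\ell$ of scripts with total report length at most $\ell$ is finite and independent of $D$. By Markov's inequality and a union bound, (14) fails for the actual run with $\mathbb P'$-probability at most

$$
\frac b\ell+\frac{2|J|\,n_\ell(\lambda e^{1-\lambda})^{D/2}}{\mathbb P(\mathcal G)}.
$$

Since $\lambda e^{1-\lambda}<1$, this can be made arbitrarily small by choosing $\ell$ and then $D$ large. The right side of (14) is bounded independently of $D$. Hence (14) holds in $\mathbb E'$-expectation, up to an arbitrarily small additive error.

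**Step 4: counting uploads.** Let $Tq_j$ be the $\mathbb E'$-expected number of uploads of pair $j$. By convexity, $q\in\mathcal P$. We have

$$
\mathbb E'k_{j,1}=KTq_j,\qquad\mathbb E'k_{j,2}\le\varepsilon KT.
$$

Put $\psi=1/(\delta\varepsilon KT)$. By Jensen's inequality, the expected right side of (14) is at least

$$
\frac{\lambda^3}T\sum_jd_j^2\left[\frac{\rho_j^2}{q_j+\psi}+\frac{\tilde\sigma_j^2-\rho_j^2}{1+\psi}\right]. \tag{15}
$$

The vector $(q+\psi\mathbf 1)/(1+M\psi)$ is a convex combination of $q$ and $M^{-1}\mathbf 1$, so it lies in $\mathcal P$. Therefore

$$
\mu^2T\mathcal E_T\ge\frac{\lambda^3V}{1+M\psi}.
$$

Let $T\to\infty$ and then $\lambda\to1$.

For a blind protocol, each selection is independent of that round's variables $A$. Thus $\mathbb E'k_{j,2}=\varepsilon KTq_j$, and both denominators in (15) become $q_j+\psi$. The same argument gives $\|d\tilde\sigma\|_*^2$ in place of $V$. ∎

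### E. Proof of Theorem 5

**Upper bound.** The gradient of $\|x\|^\nu$ is $(\nu-1)$-Hölder with constant $\nu2^{2-\nu}$ [21]. Hence $\|x+y\|^\nu$ exceeds its linearization at $x$ by at most $2\|y\|^\nu$. Condition on $\mathcal F_\tau$. Adding one client at a time shows that $\Xi=\sum_id_{i,s}\xi_{i,s}$ satisfies $\mathbb E\|\Xi\|^\nu\le2\Lambda_s^\nu$.

On the ball of radius $R$, we have $\|\nabla F_s\|\le2LR$ and $\mathbb E\|U_j\|\le\zeta_j+2LR+\sigma_j$. Theorem 2 therefore bounds the expected sampling variance by a constant. The unclipped aggregate can thus be written as $\Xi+P$, where

$$
\mathbb EP=\nabla F_s(w_s^\tau),\qquad \mathbb E\|P\|^2\le C_0,
$$

and $C_0$ depends only on the fixed parameters.

Put $n=\tau+2$, and let $\ell_n=\Lambda_sn^{1/\nu}$ be the clipping level. The bias caused by clipping has norm at most

$$
\mathbb E(\|\Xi+P\|-\ell_n)_+\le(2/\ell_n)^{\nu-1}\mathbb E\|\Xi\|^\nu+2C_0/\ell_n\le(4+o(1))\Lambda_sn^{-\beta/2}.
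$$

The clipped aggregate has second moment at most

$$
2\ell_n^{2-\nu}\mathbb E\|\Xi\|^\nu+2C_0\le(4+o(1))\Lambda_s^2n^{1-\beta}.
$$

Both estimates use $\nu<2$ and are uniform over instances.

Let $\Delta_\tau=\mathbb E\|w_s^\tau-w_s^*\|^2$. Projection is nonexpansive. Strong convexity and Young's inequality, with step size $2/(\mu n)$, give

$$
\Delta_{\tau+1}\le(1-2/n)\Delta_\tau+(32+16+o(1))\frac{\Lambda_s^2}{\mu^2}n^{-1-\beta}.
$$

Multiply by $n(n-1)$ and sum over $\tau<T$. This yields

$$
T(T+1)\Delta_T\le(48+o(1))\frac{\Lambda_s^2}{\mu^2}\,\frac{T^{2-\beta}}{2-\beta}.
$$

Since $\beta<1$, summing over models proves the upper bound.

**Lower bounds.** Each model is one-dimensional, with stochastic gradients $\mu w-X_j$, and has an independent uniform hidden bit. If the bit is $0$, all its $X_j$ vanish. If it is $1$, then independently in each round,

$$
X_j=\tfrac12\sigma_j\varepsilon_j^{-1/\nu}\ \text{ with probability }\ \varepsilon_j=\frac{(d_j\sigma_j/\Lambda_s)^\nu}{2T},
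$$

and $X_j=0$ otherwise. The centered $\nu$th moment is at most $\sigma_j^\nu$. For large $T$, the bounds $\zeta_j$ and $R$ also hold. The two possible minimizers of model $s$ are at distance

$$
\delta_s=\frac{\Lambda_s(2T)^{-\beta/2}}{2\mu}.
$$

Fix the other bits and couple the two runs. With probability at least $1/2$, every $X_j$ of model $s$ is zero, and the outputs coincide. On that event, the two squared errors sum to at least $\delta_s^2/2$. The average error of model $s$ is therefore at least

$$
\delta_s^2/8\ge\frac{\Lambda_s^2}{64\mu^2T^\beta}.
$$

Summing over models proves the first lower bound.

For a blind algorithm with $d_i=1/N$ and $\sigma_i=\sigma$, take $\varepsilon_j=1/(2mT)$ instead. The expected number of nonzero uploaded $X_j$ is at most $1/2$, so the same coupling gives an error of at least $\sigma^2(mT)^{-\beta}/(64\mu^2)$. Since $\Lambda_1^2=\sigma^2N^{-\beta}$, this is the stated bound. ∎
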